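# ProbeSNN: Federated Slimmable Training with Smooth Losses at a Gradient Cost Logarithmic in the Number of Widths

Claude

*Autonomous unpublished manuscript*

**Abstract**—A slimmable neural network (SNN) packs $M$ nested models into one weight vector, and each of them has to be accurate. Generic methods that control $M$ losses at once spend order $M/\varepsilon^2$ stochastic gradients to reach accuracy $\varepsilon$. We show that nesting replaces the factor $M$ by $\log M$. We assume bounded weights, bounded and smooth sample losses, and that the devices able to run a width can be reweighted to the global distribution. For a convex risk, our federated method ProbeSNN approaches any jointly feasible loss targets at all widths simultaneously. For clustered data, its statistical error at each width is within $O(\sqrt{\log M})$ of the minimax error of a system devoted to that width alone. For a non-convex risk, a variant finds an approximate stationary point of the worst-width objective, again with logarithmic dependence on $M$. For convex risks, we also determine the gradient complexity of every family of weight-sharing masks, up to logarithmic factors and a constant rescaling of $\varepsilon$. With $k$ independent, finely adjustable width multipliers, it is $\tilde\Theta(\varepsilon^{-\max\{2,k\}})$.

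**Index Terms**—*Edge computing, Slimmable neural network, Federated learning, Oracle complexity*

## 1 Introduction

Edge applications trade accuracy against latency, and the preferred trade-off changes with the device and over time. An SNN [2], [3] serves these needs with one set of weights, from which a model of any supported width can be sliced. With one width per channel, the number $M$ of widths can be in the thousands.

Storing these models costs as much as storing one. It is natural to ask whether the same is true of training them. Xu *et al.* [1] pursued this goal in federated learning (FL). Their FedSNN lets each device train one width and arranges for every width to see the global distribution. However, three difficulties remain.

*1) Number of widths.* FedSNN reserves at least $\alpha$ devices for each width, so an epoch needs $\alpha M$ devices. The best allocation is left open in [1].

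*2) Accuracy of each width.* The bound in [1] has a residual term that does not decrease with training. A bound on the average over widths, as in [9], allows individual widths to be poor.

*3) Heterogeneous devices.* Fewer devices can run wide models, and this shortage should not slow down the narrow ones.

We address these difficulties with one observation. A forward–backward pass at one width carries information about nearby widths, where nearness is measured by the current weights. Two suitably randomized passes therefore estimate the losses of *all* widths, each with variance independent of $M$.

Under Assumption 1 (bounded smooth sample losses and representative devices), our contributions are as follows:

- For a convex risk and feasible targets, ProbeSNN attains the single-model statistical rate at every width, up to $O(\sqrt{\log M})$ (Theorem 1). The matching lower bound holds for clustered data (Theorem 4).
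- For convex sample losses and a full-capacity data source, targets are unnecessary. With $O(\varepsilon^{-2}\log^5(M/\varepsilon))$ passes, the largest gap to separately trained models is within $\varepsilon$ of the smallest possible (Theorem 2).
- For a non-convex risk, $\tilde O(\varepsilon^{-4})$ passes on such a source give approximate stationarity of the worst-width objective. A federated version has linear speedup (Theorem 3).
- For convex risks, we characterize the cost of any mask family by its packing numbers (Theorem 5). Two independent width multipliers are nearly free, and three are not.

Section 2 gives the background. Sections 3 and 4 present ProbeSNN. Sections 5 and 6 state the guarantees and their limits. Section 7 discusses related work, and Section 8 concludes. All proofs are in the appendices.

## 2 Background and Motivation

### 2.1 Backgrounds on SNN and FL

Weights lie in the Euclidean unit ball $W\subset\mathbb R^d$. The global risk is $f(x)=\mathbb E_{\xi\sim P}F(x;\xi)$. Given distinct nonzero binary masks $\Gamma_1,\dots,\Gamma_M$, model $m$ has loss

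$$f_m(w)=f(w\odot\Gamma_m).$$

The masks are *nested* if $\Gamma_1\le\dots\le\Gamma_M$, as in an SNN. Each model has a loss target $b_m$. The targets are *feasible* if some $w\in W$ has $f_m(w)\le b_m$ for all $m$.

Device $n$ samples from $P_n$ and can hold a set $U_n$ of coordinates. It can run model $m$ if $\Gamma_m$ is supported in $U_n$. In one *pass*, it chooses $x\in W$ supported in $U_n$ and a new or previously drawn sample $\xi$. It obtains $F(x;\xi)$ and the partial derivatives indexed by $U_n$. We measure cost in passes. Device $n$ makes at most $3\tau_n$ passes per epoch, where $\tau_n$ is a positive integer.

TABLE 1: Key Notations.

| Notation | Semantics |
|---|---|
| $f_m$, $b_m$ | loss and target of model $m$ |
| $b_m^*=\min_W f_m$ | optimum of model $m$ trained alone |
| $K$ | number of epochs |
| $\Lambda$, $\theta$ | $\Lambda=1+\ln(M+1)$ and $\theta=\Lambda/K$ |
| $a_{n,m}$ | weight of device $n$ for model $m$ (Assumption 1) |
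| $\sigma_m^2$ | $\sum_n a_{n,m}^2/\tau_n$ |

### 2.2 Challenges for Training All Widths

**Impact of Fixed Allocation.** Let $\Gamma_m$ keep the first $m$ of $M$ coordinates, and let $F(x)=(x_i+x_{i+1}-1)^2/8$ for an unknown $i<M$. The $i$-th unit vector is optimal at every width.

Consider a method that starts at zero, takes gradient steps on whole slices, and averages each coordinate over the devices holding it. Until width $i$ is run, it keeps $w_i=w_{i+1}$. Then width $i$ or width $i+1$ has excess loss at least $1/72$. If the schedule is independent of the loss and has at most $(M-1)/2$ passes, some $i$ is missed with probability at least $1/2$. Such schedules need $\Omega(M)$ passes even for constant accuracy.

**Impact of Data Heterogeneity.** If $M$ losses come from $M$ unrelated distributions, controlling the worst one requires $\Omega(M/\varepsilon^2)$ samples [10]. An improvement must use the relation between the widths.

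**Motivation.** In the example, widths $i$ and $i+1$ differ only because $w_{i+1}$ is large. Since $\|w\|\le1$, few such places exist at any time. We therefore group widths according to the current weights.

## 3 Overview of ProbeSNN

Each epoch has four steps and two exchanges with the server.

❶ Each device receives its part of the model and groups the widths that it can run.

❷ It makes $\tau_n$ probes, of at most two passes each, and uploads one number per width.

❸ The server turns these estimates into priorities that favor widths above their targets.

❹ Each device computes $\tau_n$ gradients at widths sampled by priority, and the server updates the model.

Local work forms a mini-batch, so devices do not update the model locally.

## 4 System Design

### 4.1 Adaptive Width Grouping

Fix $w\in W$ and write $x_m=w\odot\Gamma_m$. The quantity $d_w(m,m')=\|x_m-x_{m'}\|^2$ is a weighted Hamming distance between masks, so it satisfies the triangle inequality.

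A *ladder* with sizes $1\le\nu_0\le\dots\le\nu_J$ consists of maps $c_0,\dots,c_J$ from the models that a device can run to themselves, such that:

- $c_j$ takes at most $\nu_j$ values;
- $c_j(m)$ determines $c_{j-1}(m)$;
- $d_w(m,c_j(m))\le2^{1-j}$.

**Nested Masks.** Cut $[0,1]$ into $2^j$ equal half-open intervals, closing the last one. Let $c_j(m)$ be the widest runnable $c$ for which $\|x_c\|^2$ and $\|x_m\|^2$ lie in the same interval. This is a ladder with $\nu_j=2^j$.

**General Masks.** Let $\Pi(\rho)$ be the largest number of masks with pairwise $d_w>\rho$, maximized over $w\in W$. At level $j$, choose a maximal set of runnable models with pairwise $d_w>2^{-j}$. Let $c_J(m)$ be the member of level $J$ nearest to $m$, and $c_{j-1}(m)$ the member of level $j-1$ nearest to $c_j(m)$, with fixed tie-breaking. By the triangle inequality, this is a ladder with $\nu_j=\Pi(2^{-j})$.

### 4.2 Local Probing

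Put

$$S=\sum_{j=0}^J2^{-j}\sqrt{\nu_j},\qquad q_j=2^{-j}\sqrt{\nu_j}/S.\tag{1}$$

We always have $S\ge1$. For nested masks, $S<3.5$ for all $M$ and $J$.

For a sample $\xi$, let $T_c(x)=F(x_c;\xi)+\langle\nabla F(x_c;\xi),x-x_c\rangle$ be the tangent at model $c$. Define

$$D_0(m)=T_{c_0(m)}(x_m),\qquad D_j(m)=T_{c_j(m)}(x_m)-T_{c_{j-1}(m)}(x_m).$$

A *probe* draws a fresh $\xi$, a level $j$ with probability $q_j$, and a uniform element $c$ of the range $\mathcal C_j$ of $c_j$. For every runnable $m$, it reports

$$Y(m)=\mathbf 1\{c_j(m)=c\}\,\frac{|\mathcal C_j|}{q_j}\,D_j(m).\tag{2}$$

This needs passes only at $c$ and at its parent in the ladder. For nested masks, both are at least as wide as $m$. Ordinary backpropagation on those slices then suffices, and prefix sums give the whole vector $Y$ in $O(d)$ operations.

### 4.3 Multi-width Aggregation

The server gives model $m$ a tolerance and a scale,

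$$\varepsilon_m=S\sigma_m\sqrt\theta+\theta+2^{-J},\qquad\lambda_m=\frac{\theta}{24\,\varepsilon_m}.\tag{3}$$

Priorities come from the potential $\Psi(u)=\ln\big(1+\sum_me^{u(m)}\big)$.

**Algorithm 1** ProbeSNN

Start with $w_1=0$ and $u_0=0$. For $k=1,\dots,K$:

1. Device $n$ builds its ladder at $w_k$ and uploads the mean $\bar Y_n$ of $\tau_n$ independent probes.
2. The server sets $y_k(m)=\lambda_m\big(\sum_na_{n,m}\bar Y_n(m)-b_m\big)$, $u_k=u_{k-1}+y_k$ and $p_k=\nabla\Psi(u_k+y_k)$.
3. Device $n$ sets $A_n=\sum_mp_k(m)\lambda_ma_{n,m}$. It draws $\tau_n$ independent pairs $(m,\xi)$, with $m$ proportional to these summands and $\xi\sim P_n$ fresh. It uploads $A_n$ times the mean of $\Gamma_m\odot\nabla F(w_k\odot\Gamma_m;\xi)$, or zero if $A_n=0$.
4. The server sums the uploads into $g_k$ and sets $w_{k+1}=\mathrm{proj}_W(w_k-g_k)$.

Return $\bar w=\frac1K\sum_{k=1}^Kw_k$.

## 5 Theoretical Analysis

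**Assumption 1.** We use the following conditions throughout.

1) *Bounded and smooth sample losses.* On $W$, every $F(\cdot;\xi)$ satisfies $|F|\le1$ and $\|\nabla F\|\le1$, and $\nabla F$ is 1-Lipschitz.

2) *Representative devices.* There are known weights $a_{n,m}\ge0$, vanishing unless device $n$ can run model $m$, with $\sum_na_{n,m}P_n=P$ for every $m$.

The constants are a normalization. For radius $R$, gradient bound $G$ and smoothness $L$, loss errors scale by $\max\{\sup|F|,GR,LR^2\}$. Condition 1) is imposed per sample, whereas [1] assumes smoothness of device averages. Condition 2) is the counterpart of the unbiasedness assumption in [1], but it concerns the devices *able* to run a width. We assume nothing about the size of the masked weights.

A *single source* means one device with $P_1=P$, $\tau_1=1$ and all coordinates. In that case $\sigma_m=1$.

**Theorem 1.** Let $f$ be convex on $W$ and let $K\ge\Lambda\nu_J$. For arbitrary masks and targets, put $\mathcal E(w)=\max_m(f_m(w)-b_m)_+/\varepsilon_m$. Then Algorithm 1 satisfies

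$$\mathbb E\,\mathcal E(\bar w)\le\min_{w\in W}\mathcal E(w)+55.\tag{4}$$

In particular, for nested masks, feasible targets, $K\ge\Lambda$ and $J=\lfloor\log_2(K/\Lambda)\rfloor$,

$$\mathbb E\max_m\frac{(f_m(\bar w)-b_m)_+}{\sigma_m\sqrt{\Lambda/K}+\Lambda/K}\le200.\tag{5}$$

We make three observations about (5).

1) *Convergence rate.* With iid data, let $N_m$ be the sum of $\tau_n$ over all devices able to run width $m$. The weights $a_{n,m}=\tau_n/N_m$ give error $O\big(\sqrt{\Lambda/(KN_m)}+\Lambda/K\big)$. Each device's work thus counts in full toward every width that it can run.

2) *Interference between widths.* Weight sharing determines which targets are feasible. Beyond that, it leaves no residual term.

3) *Devices per width.* No minimum $\alpha$ is needed, and $M$ may greatly exceed the number of passes per epoch.

The natural targets $b_m^*$ are usually unknown and may be infeasible. The unavoidable cost of sharing is

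$$\gamma^*=\min_{w\in W}\max_m\,(f_m(w)-b_m^*).$$

**Theorem 2.** Consider nested masks and a single source. Suppose that every $F(\cdot;\xi)$ is convex with 1-Lipschitz gradient on $\mathbb R^d$. For $0<\varepsilon\le1/2$, there is an algorithm that makes $O(\varepsilon^{-2}\log^5(M/\varepsilon))$ passes, knows neither $b^*$ nor $\gamma^*$, and returns $\bar w\in W$ with

$$\mathbb E\max_m\,(f_m(\bar w)-b_m^*)\le\gamma^*+\varepsilon.$$

We now drop convexity, which admits deep networks with smooth activations. Let $\Phi(w)=\max_m(f_m(w)-b_m)$ and $\sigma=\max_m\sigma_m$.

**Theorem 3.** Consider nested masks, arbitrary targets and $0<\varepsilon,\delta\le1/2$. There is an algorithm that uses

$$O\Big(\Big(\frac1{\varepsilon^2}+\frac{\sigma^2\log^2(1/\varepsilon)}{\varepsilon^4}\Big)\log\frac M{\varepsilon\delta}\Big)$$

epochs and returns $w\in W$ and a distribution $p$ on widths. With probability at least $1-\delta$:

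- $f_m(w)-b_m\ge\Phi(w)-6\varepsilon$ whenever $p(m)>0$;
- $\langle\sum_mp(m)\nabla f_m(w),w-v\rangle\le3\varepsilon^2$ for all $v\in W$ with $\|v-w\|\le\varepsilon$.

If $\|w\|\le1-\varepsilon$, the second condition gives $\|\sum_mp(m)\nabla f_m(w)\|\le3\varepsilon$. The first ensures that this certificate involves only the nearly worst widths. The exponent four is that of SGD on one model, and we do not claim that it is optimal here.

## 6 Performance Limits

We assess ProbeSNN through lower bounds and report no experiments.

### 6.1 Impact of Data and System Heterogeneity

Suppose that the devices form clusters, as in the design of [1]. Cluster $s$ has distribution $Q_s$, and $P=\sum_s\pi_sQ_s$. Let $N_{s,m}>0$ be the sum of $\tau_n$ over its devices able to run width $m$. The weights $a_{n,m}=\pi_s\tau_n/N_{s,m}$ on those devices give $\sigma_m^2=\sum_s\pi_s^2/N_{s,m}$.

**Theorem 4.** In this setting, let the masks be nested and let each $U_n$ be the support of a mask. For every $m$ and every $K$-epoch algorithm with output $\hat w\in W$, there are cluster distributions and a linear loss satisfying Assumption 1 such that

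$$\mathbb E f_m(\hat w)-b_m^*\ge\frac{\sigma_m}{16\sqrt K}.$$

Once $K\ge\Lambda/\sigma_m^2$, abandoning all other widths therefore improves the worst-case rate in (5) by at most $O(\sqrt\Lambda)$.

### 6.2 Impact of the Mask Family

Fix any mask family and a single source. Let $\mathcal Q(\varepsilon)$ be the least number of passes with which some algorithm guarantees $\mathbb E\max_m(f_m(\hat w)-b_m)_+\le\varepsilon$. The guarantee must hold for all feasible targets and all losses satisfying Assumption 1 with convex $f$. Define

$$V(\rho)=\sup_{\rho\le r\le1}r^2\,\Pi(r).$$

**Theorem 5.** There is an absolute constant $C$ such that, for every mask family and $0<\varepsilon\le1/C$,

$$\frac{V(C\varepsilon)}{C\varepsilon^2}\le\mathcal Q(\varepsilon)\le C\Lambda\log^2(1/\varepsilon)\,\frac{V(\varepsilon/C)}{\varepsilon^2}.$$

Supernets such as [13] adjust several widths independently. Their masks have the form $\Gamma^1_{m_1}\odot\dots\odot\Gamma^k_{m_k}$, where each of the $k$ axes is nested.

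**Corollary 1.** Consider all such products, where each axis has at least $1/\varepsilon$ levels. Suppose that each step along an axis switches on a coordinate never masked by the other axes, such as a bias. Then, up to logarithms of $M$ and $1/\varepsilon$ and constants depending on $k$,

$$\mathcal Q(\varepsilon)=\tilde\Theta\big(\varepsilon^{-\max\{2,k\}}\big).$$

## 7 Related Works

**Slimmable and Sub-model Training.** SNNs were introduced in [2], [3]. HeteroFL [4], FjORD [5], SlimFL [6] and FedSNN [1] use nested widths in FL. Shulgin and Richtárik [7] identify the bias of sub-network training. Deng *et al.* [8] prove convergence with a residual error or to a masked objective. Kazantsev *et al.* [9] bound the complexity of making the average width loss stationary. Our guarantees concern the worst width.

**Optimizing Many Losses.** Soma *et al.* [10] show that the complexity of group distributionally robust optimization is linear in $M$, up to logarithms. The closest work to Theorem 1 is by Zhang *et al.* [11], whose idea of rescaling the losses we use in (3). In their setting, the rate for a loss depends on the samples spent on that loss. The minimax excess-risk objective of Theorem 2 is solved in [12] with $O(M\log M/\varepsilon^2)$ samples for general distributions. Dong *et al.* [14] compute parametric solution paths by using their regularity in the parameter. Theorem 2 needs no regularity in the width.

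**Techniques.** Multilevel estimation of a family of expectations is due to Heinrich [15], and sampling one random level follows Rhee and Glynn [16]. Chaining is combined with partial feedback in [17]. Step 2 of Algorithm 1 is optimistic exponential weighting [18]. We also use the control variate of SVRG [19], the median trick [20], and classical active-set descent [21]. The lower bounds use standard testing arguments. Our contribution is the weight-dependent ladder of tangents and the complexity bounds that follow from it.

## 8 Conclusion

Under Assumption 1 and convexity, training all widths of a slimmable model to feasible targets costs only a logarithmic factor more passes than training one. The property persists, with more logarithms, for two independent width multipliers and fails for three. Without convexity, we obtain stationarity only. Local model updates, non-smooth activations and the optimal non-convex exponent remain open.

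## Appendix A: Proof of Theorem 1

**Lemma 1.** A probe on device $n$ satisfies

$$|\mathbb EY(m)-\mathbb E_{P_n}F(x_m;\xi)|\le2^{-J},\qquad\mathbb EY(m)^2\le9S^2,\qquad|Y(m)|\le3S\sqrt{\nu_J}.$$

*Proof.* Smoothness gives $|F(x_m;\xi)-T_{c_j(m)}(x_m)|\le2^{-j}$, and hence $|D_j(m)|\le3\cdot2^{-j}$ for all $j\ge0$. Given $\xi$, the mean of $Y(m)$ telescopes to $T_{c_J(m)}(x_m)$. This proves the first claim. By (1),

$$\mathbb EY(m)^2\le\sum_j9\cdot4^{-j}\nu_j/q_j=9S^2.$$

At level $j$, we have $|Y(m)|\le3\cdot2^{-j}\nu_j/q_j=3S\sqrt{\nu_j}$. ∎

**Lemma 2.** Let $\varphi$ be convex with $\beta$-Lipschitz gradient on a closed convex set $X$. For $w,x\in X$ and $\eta>0$, put $w^+=\mathrm{proj}_X(w-\eta g)$ and $\zeta=g-\nabla\varphi(w)$. Then

$$\varphi(w^+)-\varphi(x)\le\frac{\|w-x\|^2-\|w^+-x\|^2}{2\eta}-\langle\zeta,w-x\rangle+\eta\|\zeta\|^2-\Big(\frac1{4\eta}-\frac\beta2\Big)\|w^+-w\|^2.$$

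*Proof.* Write $\Delta=w^+-w$. Convexity and smoothness bound the left side by $\langle g-\zeta,w^+-x\rangle+\beta\|\Delta\|^2/2$. The projection gives

$$2\eta\langle g,w^+-x\rangle\le\|w-x\|^2-\|w^+-x\|^2-\|\Delta\|^2.$$

Finally, $-\langle\zeta,\Delta\rangle\le\eta\|\zeta\|^2+\|\Delta\|^2/(4\eta)$. ∎

**Noise.** The hypothesis gives $\theta\nu_J\le1$, so $\theta\le1$. By (3),

$$\lambda_m\le1/24,\qquad\lambda_m2^{-J}\le\theta/24,\qquad\lambda_mS\sigma_m\le\sqrt\theta/24.$$

Let $h_m=\lambda_m(f_m-b_m)$. Write $y_k=\bar y_k+e_k$, where $\bar y_k$ is the conditional mean before the probes of epoch $k$. Since $\sum_na_{n,m}=1$, Lemma 1 gives

$$|\bar y_k(m)-h_m(w_k)|\le\theta/24.\tag{6}$$

Conditionally, $e_k(m)$ is a sum of independent centered terms. Since $a_{n,m}/\tau_n\le\sigma_m$, each is at most $6\lambda_m\sigma_mS\sqrt{\nu_J}\le1/4$ in absolute value. Their total variance is at most $9\lambda_m^2S^2\sigma_m^2\le\theta/64$.

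The inequality $e^t\le1+t+t^2$ on $[-1,1]$ now gives $\mathbb E\exp(se_k(m))\le\exp(s^2\theta/64)$ for $|s|\le4$. For any $z$ determined before these probes, Jensen's inequality yields, conditionally,

$$\Psi(z)\le\mathbb E\Psi(z+se_k)\le\Psi(z)+s^2\theta/64.\tag{7}$$

**Priority Step.** Fix $k<K$. Put $v=u_k+y_k$ and $z=u_{k-1}+2\bar y_k$, so that $v=z+2e_k$. Let

$$\mathcal B(x)=\Psi(v+x)-\Psi(v)-\langle p_k,x\rangle.$$

This function is convex and nonnegative. It is at most $\|x\|_\infty^2/2$, because $x^\top\nabla^2\Psi\,x\le\|x\|_\infty^2$ everywhere.

With $r_k=\bar y_{k+1}-\bar y_k$, we have $u_k+\bar y_{k+1}=v+r_k-e_k$. Using $\mathcal B(-y_k)\ge0$ and the convexity of $\mathcal B$,

$$\Psi(u_k+\bar y_{k+1})\le\Psi(u_k)+\langle p_k,\bar y_{k+1}\rangle+\tfrac12\mathcal B(2r_k)+\tfrac12\mathcal B(-2e_k).$$

Moreover,

$$\mathcal B(-2e_k)\le\mathcal B(-2e_k)+\mathcal B(2e_k)=\Psi(z)-2\Psi(z+2e_k)+\Psi(z+4e_k).$$

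By (7), this has expectation at most $\theta/4$. With $\Delta_k=w_{k+1}-w_k$, (6) gives

$$\tfrac12\mathcal B(2r_k)\le\big(\|\Delta_k\|/24+\theta/12\big)^2\le\|\Delta_k\|^2/288+\theta/72.$$

Let $\varphi_k=\sum_mp_k(m)h_m$, and note that $\sum_mp_k(m)\le1$. Apply (6) and (7) at epoch $k+1$. Since $\frac18+\frac1{72}+\frac1{24}+\frac1{64}<\frac15$,

$$\mathbb E\Psi(u_{k+1})\le\mathbb E\Psi(u_k)+\mathbb E\big[\varphi_k(w_{k+1})+\|\Delta_k\|^2/288\big]+\theta/5.\tag{8}$$

**Model Step.** Given the history up to $p_k$, the vector $g_k$ is unbiased for $\nabla\varphi_k(w_k)$. By Cauchy–Schwarz, its variance is at most

$$\sum_nA_n^2/\tau_n\le\sum_mp_k(m)\lambda_m^2\sigma_m^2\le\theta/576.$$

Let $w^*$ minimize $\mathcal E$, with value $\omega$. Then $h_m(w^*)\le\theta\omega/24$ for every $m$. Apply Lemma 2 with $\eta=1$, $\beta=1/24$ and $x=w^*$, and sum:

$$\sum_{k<K}\mathbb E\big[\varphi_k(w_{k+1})+\|\Delta_k\|^2/288\big]\le\frac{(K-1)\theta\omega}{24}+\frac12+\frac\Lambda{576}.\tag{9}$$

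**Conclusion.** We have $h_m(0)\le(\theta\omega+1)/24$. So (6) and (7) give

$$\mathbb E\Psi(u_1)\le\ln(M+1)+\theta\omega/24+1/10.$$

Together with (8) and (9), this gives $\mathbb E\Psi(u_K)\le\Lambda(\omega/24+1.21)$. Iterating (7) also gives $\mathbb E\Psi(-\sum_ke_k)\le\Lambda(1+1/64)$.

By convexity, (6) and $\Psi(u)\ge\max_mu(m)_+$,

$$K\max_mh_m(\bar w)_+\le\Psi(u_K)+\Psi\Big(-\sum_ke_k\Big)+\frac\Lambda{24}.$$

The left side equals $\Lambda\mathcal E(\bar w)/24$. The right side has expectation at most $\Lambda(\omega/24+2.27)$, which proves (4). In the nested case, $\varepsilon_m\le3.5\sigma_m\sqrt\theta+3\theta$, which proves (5). ∎

## Appendix B: Proof of Theorem 2

**Median Trick.** Let a random vector $Z$ have $\mathbb E\|Z-\mathbb EZ\|^2\le v$. Form $\lceil8\ln(1/\delta)\rceil$ independent means of $s$ copies each. Return the mean that is the center of the smallest ball containing more than half of them.

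By Chebyshev's and Hoeffding's inequalities, with probability at least $1-\delta$ more than half of the means are within $2\sqrt{v/s}$ of $\mathbb EZ$. The output is then within $6\sqrt{v/s}$. The procedure does not need to know $v$.

**Tangents.** Let $X_m=\{w\odot\Gamma_m:w\in W\}$, $X_0=\{0\}$ and $b_0^*=f(0)$. For $y\in X_m$, write $G_m(y)=f(y)-b_m^*$. Give the affine function $x\mapsto a+\langle g,x\rangle$ the norm $(a^2+\|g\|^2)^{1/2}$. Its absolute value on $W$ is at most $\sqrt2$ times this norm. Let $L_y$ and $L_y^\xi$ be the tangents at $y$ of $f$ and $F(\cdot;\xi)$.

Let $x^*$ minimize $f$ on $X_m$. Convexity and smoothness on $\mathbb R^d$ give the standard inequality

$$\|\nabla F(y;\xi)-\nabla F(x^*;\xi)\|^2\le2\big(F(y;\xi)-L^\xi_{x^*}(y)\big).$$

For $y\in X_m$, we have $\langle\nabla f(x^*),y-x^*\rangle\ge0$, so the right side has mean at most $2G_m(y)$. Thus, for $y,z\in X_m$,

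$$\mathbb E\|\nabla F(z;\xi)-\nabla F(y;\xi)\|^2\le4\big(G_m(y)+G_m(z)\big).\tag{10}$$

The function $L_z^\xi-L_y^\xi$ is nonnegative at $z$ and nonpositive at $y$, so it vanishes somewhere in $W$. Its intercept is therefore bounded by the norm of its slope. This gives

$$\mathbb E\|L_z^\xi-L_y^\xi\|^2\le8\big(G_m(y)+G_m(z)\big).\tag{11}$$

Put $\kappa=\varepsilon/400$, $\ell=\lceil\log_2M\rceil+2$ and $\delta=\varepsilon/(8(M+1))$.

**Lemma 3.** Suppose that we know $y\in X_m$, a number $\Delta\ge\max\{G_m(y),\kappa\}$, and $\hat L$ with $\|\hat L-L_y\|\le\alpha\le\kappa$. Then $O(\Delta\ell^2\kappa^{-2}\log^2(1/\delta))$ passes produce $z\in X_m$ and $\hat L'$ such that, with probability at least $1-\delta$,

$$G_m(z)\le21\kappa,\qquad\|\hat L'-L_z\|\le\alpha+\kappa/\ell.$$

*Proof.* Run projected SGD on $X_m$ from $z_0=y$, with step $\eta=\kappa/(16\Delta)$, for $T=\lceil1/(\eta\kappa)\rceil$ steps. Use the direction

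$$\nabla F(z_t;\xi)-\nabla F(y;\xi)+\nabla\hat L.$$

Its bias is at most $\kappa$. By (10), its variance is at most $4(G_m(z_t)+\Delta)$. Summing Lemma 2 gives

$$(1-4\eta)\sum_{t=1}^T\mathbb EG_m(z_t)\le2/\eta+3\kappa T+4\eta\Delta(T+1).$$

Since $\eta\le1/16$, the average iterate has expected gap at most $8\kappa$. Make $\lceil\log_2(2/\delta)\rceil$ independent runs. With probability at least $1-\delta/2$, one of these candidates has gap at most $16\kappa$.

For each candidate $z$, estimate $L_z-L_y$ by the median trick with $s=\lceil288\Delta(20\ell/\kappa)^2\rceil$, at total failure probability $\delta/2$. By (11) and $\Delta\ge\kappa$, the error is at most

$$\frac\kappa{20\ell}\sqrt{1+G_m(z)/\Delta}\le\frac{\kappa+G_m(z)/2}{20\ell}.\tag{12}$$

Adding $\hat L$ gives an estimate of $L_z$. Its value at $z$ estimates $f(z)$ within $1.5\kappa+G_m(z)/25$.

Choose the candidate with the least estimated value. It satisfies $\frac{24}{25}G_m(z)\le\frac{26}{25}\cdot16\kappa+3\kappa$, so $G_m(z)\le21\kappa$. Then (12) is at most $\kappa/\ell$. ∎

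**Bisection.** Estimate $L_0$ within $\kappa/\ell$ by the median trick. Apply Lemma 3 from $y=0$ to width $M$, with $\Delta=1$. For each solved index $m$, including $0$, let $\hat b_m$ be the estimated tangent evaluated at its solution. As long as tangent errors are at most $\kappa$,

$$-2\kappa\le\hat b_m-b_m^*\le23\kappa.$$

Consider consecutive solved indices $a<c$ with $c-a\ge2$. The drop $b_a^*-b_c^*$ is within $25\kappa$ of $\hat b_a-\hat b_c$. There are two cases.

- If $\hat b_a-\hat b_c\le50\kappa$, set $\hat b_m=\hat b_a$ for all $a<m<c$ and close the interval. Since $b^*$ is nonincreasing, these estimates have error at most $98\kappa\le\varepsilon/4$.
- Otherwise, apply Lemma 3 from the solution at $a$ to $m=\lfloor(a+c)/2\rfloor$, with $\Delta=\hat b_a-\hat b_c+46\kappa$. This is a valid gap bound. The drop is at least $25\kappa$, so $\Delta\le4(b_a^*-b_c^*)$.

There are at most $\ell-2$ rounds of bisection, so tangent errors stay at most $\kappa$. In each round, the drops sum to at most $b_0^*-b_M^*\le1$. The total cost is therefore $O(\ell^3\kappa^{-2}\log^2(1/\delta))$, and we abort with output zero if this budget is exceeded. The failure probability is at most $(M+1)\delta=\varepsilon/8$.

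Finally, run Algorithm 1 with targets $\hat b$. All tolerances $\varepsilon_m$ are equal, and $K=O(\Lambda/\varepsilon^2)$ makes $55\varepsilon_m\le\varepsilon/4$. On success, (4) bounds the expected largest gap by $\gamma^*+3\varepsilon/4$. Gaps never exceed 2, so failure adds at most $\varepsilon/4$. ∎

## Appendix C: Proof of Theorem 3

**Estimating All Gradients.** Use the nested ladder with $J=\lceil\log_2(8/\varepsilon^2)\rceil$, but take $q_j=1/(J+1)$. Each probe also reports the vector obtained from (2) by replacing $D_j(m)$ with

$$\Gamma_m\odot\big(\nabla F(x_{c_j(m)};\xi)-\nabla F(x_{c_{j-1}(m)};\xi)\big),$$

where the second gradient is omitted for $j=0$. This difference has squared norm at most $2^{1-j}$.

As in Lemma 1, the value and gradient estimates each have bias at most $\varepsilon/2$. Their joint second moment is at most

$$\sum_{j=0}^J(J+1)2^j\big(9\cdot4^{-j}+2^{1-j}\big)\le20(J+1)^2.$$

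After aggregation with the weights $a_{n,m}$, one epoch has variance at most $20\sigma^2(J+1)^2$. Keep $w$ fixed and apply the median trick to each width over

$$O\big((1+\sigma^2J^2/\varepsilon^2)\log(M/(\varepsilon\delta))\big)$$

epochs. This gives $\hat f_m$ and $\hat g_m$ within $\varepsilon$ of $f_m(w)$ and $\nabla f_m(w)$ for all $m$, with failure probability at most $\delta\varepsilon^2/3$.

**Descent.** Start from $w=0$ and compute these estimates at each iterate. Let $I$ contain the widths for which $\hat f_m-b_m$ is within $4\varepsilon$ of its maximum. Then $f_m(w)-b_m\ge\Phi(w)-6\varepsilon$ on $I$, and $f_m(w)-b_m\le\Phi(w)-2\varepsilon$ off $I$. The server solves

$$\max_{v\in W,\ \|v-w\|\le\varepsilon}\ \min_{m\in I}\ \langle\hat g_m,w-v\rangle.$$

If the value is at least $2\varepsilon^2$, move to a maximizer. Each loss in $I$ falls by at least $2\varepsilon^2-\varepsilon^2-\varepsilon^2/2$. Each other loss rises by at most $\varepsilon$. Hence $\Phi$ falls by at least $\varepsilon^2/2$.

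Otherwise, stop. The minimax theorem gives a distribution $p$ on $I$ with $\langle\sum_mp(m)\hat g_m,w-v\rangle\le2\varepsilon^2$ for all admissible $v$. Replacing the estimates by the true gradients adds at most $\varepsilon^2$.

Since $\Phi(0)-\min_W\Phi\le1$, there are at most $2/\varepsilon^2$ moves when the estimates are accurate, and we cap the run there. A union bound over at most $3/\varepsilon^2$ estimation stages completes the proof. ∎

## Appendix D: Proofs for Section 6

**Proof of Theorem 4.** Choose a coordinate $i$ first kept by $\Gamma_m$, and let $F(x;\xi)=\xi x_i$ with $\xi\in\{\pm1\}$. In cluster $s$, let $\xi$ have mean $\vartheta t_s$, where $\vartheta=\pm1$ is hidden and

$$t_s=\frac{\pi_s}{4N_{s,m}\sigma_m\sqrt K}\le\frac14.$$

Devices unable to run width $m$ observe only zeros. A sample from cluster $s$ contributes Kullback–Leibler divergence $t_s\ln\frac{1+t_s}{1-t_s}\le8t_s^2/3$ between the two cases. The total is at most $8K\sum_sN_{s,m}t_s^2=1/2$.

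By Pinsker's inequality, the total variation is at most $1/2$. So for one choice of $\vartheta$, we have $\vartheta\hat w_i\ge0$ with probability at least $1/4$. On that event, the gap is at least $\sum_s\pi_st_s=\sigma_m/(4\sqrt K)$. The gap is always nonnegative, which proves the claim. ∎

**Proof of Theorem 5.** For the upper bound, use the general ladder with $J=\lceil\log_2(165/\varepsilon)\rceil$ and $K=\lceil\Lambda S^24^J\rceil$. Since $S^2\ge4^{-J}\nu_J$, Theorem 1 applies. Also $\varepsilon_m\le3\cdot2^{-J}$, so the error is at most $\varepsilon$. There are at most $3K$ passes, and $S^2\le(J+1)^2V(2^{-J})$.

For the lower bound, fix $\rho\le1$. We build an instance in which one unknown model requires a small move in an unknown direction.

*Construction.* Halving a vector that attains $\Pi(\rho)$ gives $w^\circ$ with $\|w^\circ\|\le1/2$ and a set $I$ of $\Pi(\rho)$ models. The points $x_m=w^\circ\odot\Gamma_m$, $m\in I$, are pairwise more than $\sqrt\rho/2$ apart. So the balls of radius $r=\sqrt\rho/4$ around them are disjoint. For each $m\in I$, let $v_m$ be a coordinate unit vector kept by $\Gamma_m$.

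Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/4]$ and to 0 on $[1,\infty)$. For $t=c_0r$ and $s=\pm1$, define

$$\beta_{m,s}(x)=\chi\big(\|x-x_m\|^2/r^2\big)\,\big(t^2/2-st\langle v_m,x-x_m\rangle\big).$$

On its support, the second factor has size $O(tr)$ and gradient norm $t$. The first two derivatives of the cutoff have norms $O(1/r)$ and $O(1/r^2)$, independently of $d$. For a small absolute constant $c_0\le1$, the value, gradient and Hessian of $\beta_{m,s}$ are therefore bounded in norm by $1/4$.

Set $q=11\varepsilon/t^2$. Assume that $\rho\ge704\varepsilon/c_0^2$, so that $q\le1/4$. A sample consists of independent signs $\xi_{m,s}$, and

$$F(x;\xi)=\frac q2\|x-w^\circ\|^2+\sum_{m\in I,\ s=\pm1}\xi_{m,s}\,\beta_{m,s}(x).$$

At most two summands are active at any point, so Assumption 1 holds. In instance $(m,s)$, the sign $\xi_{m,s}$ has mean $q$ and all others have mean zero. Its risk $f=q\big(\frac12\|x-w^\circ\|^2+\beta_{m,s}\big)$ is convex.

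*Targets.* In every instance, set

$$b_{m'}=\frac q2\big(\|x_{m'}-w^\circ\|^2+t^2/4\big)\quad(m'\in I),\qquad b_{m'}=1\quad(m'\notin I).$$

In instance $(m,s)$, the point $w^*=w^\circ+stv_m/2\in W$ is feasible. Indeed, masking it moves each $x_{m'}$ by at most $t/2$, orthogonally to $x_{m'}-w^\circ$. The function $\beta_{m,s}$ vanishes at all the resulting points: its second factor is zero for $m'=m$, and its cutoff is zero otherwise.

On the other hand, $f(x_m)=b_m+3qt^2/8$ and $\nabla f(x_m)=q(x_m-w^\circ-stv_m)$. Convexity gives

$$f_m(\hat w)\ge b_m+3qt^2/8\qquad\text{whenever }s\langle v_m,\hat w-w^\circ\rangle\le0.\tag{13}$$

*Information.* Suppose that an algorithm makes $T\le|I|/(8q^2)$ passes. Run it with all signs unbiased. Some ball $m$ receives at most $T/|I|$ passes in expectation. For some $s$, the event in (13) has probability at least $1/2$.

Now switch to instance $(m,s)$. Only passes in ball $m$ can reveal the biased sign. Each contributes divergence at most $-\frac12\ln(1-q^2)\le q^2$, and a sign already revealed contributes nothing. The total divergence is at most $1/8$, so the total variation is at most $1/4$.

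The event in (13) thus has probability at least $1/4$, and the expected violation is at least $3qt^2/32>\varepsilon$. Hence

$$\mathcal Q(\varepsilon)\ge\frac{\Pi(\rho)}{8q^2}=\frac{c_0^4}{968\cdot256}\cdot\frac{\rho^2\,\Pi(\rho)}{\varepsilon^2}.$$

Taking the supremum over admissible $\rho$ proves the theorem. ∎

**Proof of Corollary 1.** Fix $w\in W$. On each axis $l$, sort the values $\|w\odot\Gamma^l_{m_l}\|^2$ into $\lceil k/\rho\rceil$ intervals of length at most $\rho/k$. Two masks that share an interval on every axis have $d_w\le\rho$. Thus $\Pi(\rho)\le\lceil k/\rho\rceil^k$.

Conversely, let $\rho\ge\varepsilon$ and $s=\lceil1/(k\rho)\rceil-1$. If $s\ge1$, choose $s$ steps on each axis and put squared weight $1/(ks)$ on their private coordinates. This gives $(s+1)^k$ masks with pairwise $d_w\ge1/(ks)>\rho$. Hence $\Pi(\rho)\ge(k\rho)^{-k}$, which also holds trivially if $s=0$.

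Inserting both bounds in Theorem 5 gives the claim. ∎
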